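\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bS}{\bm{\Sigma}}
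\newcommand{\bms}{\hat{\bm{\beta}}_{\mathrm{MSW}}}
\newcommand{\bor}{\hat{\bm{\beta}}_{\mathrm{OR}}}
\newcommand{\bem}{\hat{\bm{\beta}}_{\mathrm{EM}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}

\title{Efficient linear regression under latent group heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression data often arrive in consecutive groups whose intercepts and error variances differ and whose boundaries are not recorded. Li and Yang (2026) obtained an asymptotically normal slope estimator in this model and left open how to weight by the variances without knowing the change points. We construct a polynomial-time method, Multiscale Score Weighting (MSW), that is asymptotically equivalent to weighted least squares with the true groups and variances. The only condition on the groups, of sizes $n_j$ and variances $\sigma_j^2$, is that $\rho=\sum_j\sigma_j^{-2}/\sum_jn_j\sigma_j^{-2}$ tends to zero. The intercepts and variance ratios may be unbounded, groups may be single observations, and the covariates need only two moments. With four moments, the normal approximation on symmetric sets has error $O(\rho\log(\eu/\rho))$ in finite samples. A matching minimax lower bound shows that this is the exact order of the cost of not knowing the groups, and that the condition $\rho\to0$ cannot be relaxed. The method does not use $\rho$.
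\end{abstract}

\section{Introduction}

Weighted least squares is the efficient way to estimate regression coefficients from Gaussian observations of unequal precision. To use it, one must know which observations are precise. In an ordered sample, both the baseline and the noise level may change at unrecorded times, and the two kinds of change are easily confused. Frequent shifts of the intercept look like a large variance, while a few observations that happen to lie close together look like a very precise group.

\citet{LY} study this problem with $k$ consecutive groups of sizes $n_j$, intercepts $c_j$ and variances $\sigma_j^2$. Their estimator $\bem$ is least squares after centering within windows of a fixed size $n_0$, a device also studied for partially linear models by \citet{CLP}. Their main result, Theorem~3, gives asymptotic normality with covariance
\begin{equation}\label{eq:LY}
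\frac1n\cdot\frac{n_0}{n_0-1}\Bigl(\frac1n\sum_{j=1}^kn_j\sigma_j^2\Bigr)\bS^{-1},
\end{equation}
where $\bS$ is the covariance of the covariates. It assumes that $n_0$ divides every $n_j$, that the variances lie in a fixed compact subset of $(0,\infty)$, and that the covariates have three moments. The efficient covariance is the strictly smaller matrix $W^{-1}\bS^{-1}$, where $W=\sum_jn_j\sigma_j^{-2}$. Variance weighting without known change points is the first open problem in their conclusion.

Existing results on estimated weights use information that is not available here. \citet{FR} and \citet{CC} treat known groups. \citet{Car} and \citet{Rob} let the variance be a function of observed covariates. The closest efficiency results are those of \citet{XP}, who attain the generalized least squares limit in autoregressions whose variance is a fixed function of rescaled time that may jump, and of \citet{Tru}, who allows smoothly varying nuisance coefficients. These do not cover a growing number of jumps of arbitrary size in both intercept and variance. For arbitrary unordered variances and centered errors, \citet{HSS} and \citet{CS} obtain rates that are optimal up to logarithmic factors, for a mean and for regression respectively. In that setting the accuracy available with known variances is in general out of reach. \citet{PSM} estimate the change points themselves under heterogeneous noise, with detection guarantees that need segments of length at least of order $\log n$ and sufficiently large jumps.

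We show that the cost of not knowing the groups is governed by the single number
\[
\rho=\frac{\sum_{j=1}^k\sigma_j^{-2}}{\sum_{j=1}^kn_j\sigma_j^{-2}},
\]
which equals $k/n$ when the variances are equal. We construct one estimator $\bms$ such that
\[
\sqrt W\,(\bms-\bb)\xrightarrow{d}\N(\mathbf0,\bS^{-1})\qquad\text{whenever }\rho\to0 .
\]
This replaces the arithmetic mean of the variances in \eqref{eq:LY} by their harmonic mean and removes the factor $n_0/(n_0-1)$. It also removes the divisibility condition, the bounds on the variances and the third moment. We then determine the second-order term. For covariates with four moments, the minimax loss of coverage probability relative to the efficient normal law is of exact order $\rho\log(\eu/\rho)$, and $\bms$ attains it.

Second-order terms in partially linear models with a smooth nuisance function were studied by \citet{Lin} and \citet{GH}, and the idea that they reflect the risk of estimating the nuisance comes from that work. For a sequence with $k\ge3$ constant pieces in homoscedastic noise, that risk is known to be of order $k\log(\eu n/k)$; see \citet{GHZ} and the references there. Our main task is to bound the corresponding risk when the variances are unknown and unrestricted, with no factor depending on $n$ or on a variance ratio. Such a factor would matter, because almost all the information may lie in a stretch much shorter than $\log n$.

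Section~\ref{sec:method} gives the model and the estimator. Section~\ref{sec:theory} states the upper and lower bounds, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model setup}

We observe
\[
y_i=\x_i^\top\bb+\nu_i+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $\bb\in\R^p$, under the following two assumptions.

\begin{assumption}\label{as:groups}
The indices are divided into $k$ consecutive groups of sizes $n_1,\dots,n_k\ge1$. In group $j$, $\nu_i=c_j\in\R$ and $\varepsilon_i\sim\N(0,\sigma_j^2)$ with $\sigma_j>0$. The errors are independent. The quantities $k,n_j,c_j,\sigma_j$ are unknown and may depend on $n$ in any way.
\end{assumption}

\begin{assumption}\label{as:x}
The $\x_i$ are independent of the errors and i.i.d.\ from a distribution $F$ with finite, positive definite covariance matrix $\bS$.
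\end{assumption}

Let $w_i=1/\mathrm{Var}(\varepsilon_i)$ be the precision of observation $i$, and put
\[
W=\sum_{i=1}^nw_i,\qquad V=\sum_{j=1}^k\sigma_j^{-2},\qquad\rho=V/W .
\]

\begin{remark}
The number $\rho$ is the share of the total precision lost by deleting one observation from each group. It satisfies
\[
\frac1n\le\rho\le\min\Bigl\{\frac1{\min_jn_j},\ \frac kn\cdot\frac{\max_j\sigma_j^2}{\min_j\sigma_j^2}\Bigr\}.
\]
Thus $\rho\to0$ for arbitrary variances if the smallest group grows, however slowly. For bounded variance ratios, $\rho\to0$ is equivalent to $k=o(n)$.
\end{remark}

Our benchmark is an oracle that knows all the variances and knows the intercepts up to a common constant. With $\bar\x_w=W^{-1}\sum_iw_i\x_i$, it computes
\[
\bor=\bA_*^{-1}\sum_{i=1}^nw_i(\x_i-\bar\x_w)(y_i-\nu_i),\qquad
\bA_*=\sum_{i=1}^nw_i(\x_i-\bar\x_w)(\x_i-\bar\x_w)^\top .
\]
We set $\bor=\mathbf0$ if $\bA_*$ is singular. Otherwise $\bor\sim\N(\bb,\bA_*^{-1})$ given the covariates.

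\subsection{Our approach: MSW}

The method estimates the score $v\mapsto w_i(v-\nu_i)$ of each observation and uses it to correct a pilot estimator. This is the one-step construction with sample splitting of \citet{Bic} and \citet{Sch}.

Let $T=\lfloor n/4\rfloor$ and call $\{4t-3,\dots,4t\}$ \emph{cell} $t$, for $1\le t\le T$. Allocate the four indices of each cell to four folds by a uniform random permutation, independently across cells and of the data. Let $i_f(t)$ be the index given to fold $f$, and $(\x_t^{(f)},y_t^{(f)})$ the corresponding observation.

Put $m=p+12$. \emph{Block} $b$ consists of cells $(b-1)m+1,\dots,bm$, for $b\le T/m$. Let $1/q_b^{(f)}$ be the residual sum of squares from regressing $y_t^{(f)}$ on $(1,\x_t^{(f)})$ over the first $m-2$ cells of block $b$. Whenever a choice below is not unique, take the lexicographically smallest one.

\medskip
\noindent\textbf{Step 1. A pilot estimator from fold 1}

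Let $\bd_b=\x^{(1)}_{bm}-\x^{(1)}_{bm-1}$ and $v_b=y^{(1)}_{bm}-y^{(1)}_{bm-1}$. Define
\begin{equation}\label{eq:pilot}
\tilde\bb=\arg\min_{\bh\in\R^p}\sum_b\frac{(q_b^{(1)})^{1/2}}{1+\|\bd_b\|}\,|v_b-\bd_b^\top\bh|,
\qquad r_t^{(f)}=y_t^{(f)}-\x_t^{(f)\top}\tilde\bb .
\end{equation}

\noindent\textbf{Step 2. Multiscale estimates of the scores from fold 2}

For a \emph{level} $L\in\{1,2,4,8,\dots\}$, set
\[
\lambda=5\sqrt L,\qquad\ell=8mL,\qquad\text{so that }\ell\ge4\lambda^2 .
\]
Cut the cells into consecutive \emph{batches} of $\ell$ cells, leaving out an incomplete last batch. Collect the batches into consecutive \emph{windows} of $2^L$ batches, the last of which may be shorter. A \emph{run} is a union of consecutive batches of one window. For a run $J$ of $|J|$ cells, let $\bar r_J$ be the mean of $r_t^{(2)}$ over $J$, and let $S_J=\{\sum_{t\in J}(r_t^{(2)}-\bar r_J)^2\}^{1/2}$. A pair $(a,s)$ \emph{fits} a run $J_0$ if
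\begin{equation}\label{eq:fit}
\sqrt{|J|}\,|\bar r_J-a|\le\lambda s\quad\text{and}\quad\bigl|S_J-s\sqrt{|J|}\bigr|\le\lambda s\qquad\text{for every run }J\subset J_0 .
\end{equation}
These are multiscale constraints in the spirit of \citet{DK}, \citet{FMS} and \citet{PSM}. They are linear in $(a,s)$, and almost surely their solution set is a compact subset of $\{s>0\}$. A single batch can always be fitted.

Scan each window from left to right, each time removing the longest initial run that can be fitted. Call the resulting runs \emph{pieces}. For a cell $t$ in a piece fitted by $(a,s)$, define the weight and the clipped score \citep{Hub}
\begin{equation}\label{eq:score}
\hat w_{L,t}=\frac1{s^2},\qquad\psi_{L,t}(v)=\frac1s\Bigl[\frac{v-a}s\Bigr]_\lambda,\qquad[v]_\lambda=\max\{-\lambda,\min(v,\lambda)\}.
\end{equation}
For cells outside the batches, put $\hat w_{L,t}=0$ and $\psi_{L,t}=0$.

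\medskip
\noindent\textbf{Step 3. Choice of the level from fold 3}

Let $Q=\sum_bq_b^{(2)}$ and $q_{\max}=\max_bq_b^{(2)}$. Let $\mathcal L$ be the set of levels with $L\le1+4\log_2(Q/q_{\max})$, and choose
\begin{equation}\label{eq:select}
\hat L=\arg\min_{L\in\mathcal L}\Bigl[\sum_{t=1}^T\bigl\{\psi_{L,t}(r_t^{(3)})^2-2\psi_{L,t}'(r_t^{(3)})\bigr\}+2^{-L}Q\Bigr].
\end{equation}
The sum is the score matching criterion of \citet{Cox} and \citet{Hyv}, which \citet{FKXS} use in regression with i.i.d.\ errors.

\medskip
\noindent\textbf{Step 4. The weighted correction from fold 4}

With $\bar\x^{(4)}$ the unweighted mean of the covariates of fold 4, let
\begin{equation}\label{eq:onestep}
\begin{aligned}
\hat\bA_1&=\sum_t\hat w_{\hat L,t}(\x_t^{(4)}-\bar\x^{(4)})(\x_t^{(4)}-\bar\x^{(4)})^\top,\\
\hat\bb_1&=\tilde\bb+\hat\bA_1^{-1}\sum_t(\x_t^{(4)}-\bar\x^{(4)})\,\psi_{\hat L,t}(r_t^{(4)}).
\end{aligned}
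\end{equation}
If the $\bd_b$ do not span $\R^p$, the pilot is undefined and we put $\hat\bA_1=\mathbf0$. If $\hat\bA_1$ is singular, $\hat\bb_1$ is the ordinary least squares slope of the whole sample with an intercept, or $\mathbf0$ if that slope is not unique. Finally we rotate the roles of the folds and average, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{MSW approach}\label{alg}
\begin{algorithmic}[1]
\Statex\textbf{Input:} the ordered data $\{(\x_i,y_i)\}_{i=1}^n$
\State Allocate the observations of each cell at random to four folds
\For{each of the four cyclic orderings $g=1,\dots,4$ of the folds}
\State Compute the pilot \eqref{eq:pilot} from the first fold
\State Compute the scores \eqref{eq:score} for all $L\in\mathcal L$ from the second fold
\State Select $\hat L$ by \eqref{eq:select} from the third fold
\State Compute $(\hat\bb_g,\hat\bA_g)$ by \eqref{eq:onestep} from the fourth fold
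\EndFor
\Statex\textbf{Output:} $\bms=\frac14\sum_g\hat\bb_g$ and $\hat\bA=\sum_g\hat\bA_g$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 1 is a linear program. Step 2 needs $O(n)$ linear programs in two variables at each of $O(\log\log n)$ levels, so the method runs in polynomial time. The random allocation protects against very short groups: an observation used in Step 4 was equally likely to be used in Step 3, so the mean of the criterion accounts for it.
\end{remark}

\section{Theory}\label{sec:theory}

Assumptions~\ref{as:groups} and~\ref{as:x} are in force throughout. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Unless stated otherwise, $c$, $C$ and $\rho_0$ are positive constants that depend only on $F$, and hence on $p$. They do not depend on $n$, $\bb$ or the groups. The values of $c$ and $C$ may change between occurrences.

\subsection{Theoretical properties of $\bms$}

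Let $\F_f$ be generated by the indices and data of folds $1,\dots,f$, and write $\E_f=\E[\,\cdot\mid\F_f]$. Put $\bdel=\tilde\bb-\bb$ and $\Gamma=W\|\bdel\|^2$. The first lemma shows that the pilot already has the oracle rate.

\begin{lemma}\label{lem:pilot}
If $\rho\le\rho_0$, there is an event $\mathcal G\in\F_1$ on which $\tilde\bb$ is defined, such that $P(\mathcal G^c)\le C\rho$ and $\E[\Gamma^2\ind_{\mathcal G}]\le C$.
\end{lemma}

We measure the error of the estimated scores by
\[
D_i(\psi)=\E\bigl\{\psi(\nu_i+Z/\sqrt{w_i})-\sqrt{w_i}Z\bigr\}^2,\qquad
R_L=\sum_{t=1}^T\bigl\{D_{i_3(t)}(\psi_{L,t})+D_{i_4(t)}(\psi_{L,t})\bigr\},
\]
where the expectation is over $Z\sim\N(0,1)$ only. Being symmetric in folds 3 and 4, $R_L$ is $\F_2$-measurable.

\begin{lemma}\label{lem:level}
If $\rho\le\rho_0$, then on $\mathcal G$, for every level $L$,
\[
\E_1R_L\le CL\{(1+\Gamma)V+2^{-L}W\}.
\]
\end{lemma}

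The two terms are balanced when $L$ is about $\log_2(1/\rho)$. Step 3 does as well without knowing $\rho$.

\begin{lemma}\label{lem:select}
If $\rho\le\rho_0$, there is an event $\mathcal E\in\F_2$ with $P(\mathcal E^c)\le C\rho$ such that, on $\mathcal G$,
\[
\E_1[R_{\hat L}\ind_{\mathcal E}]\le C(1+\Gamma)V\log(\eu/\rho).
\]
\end{lemma}

To state the main results, define
\[
\kappa(\rho)=\E\bigl[\|\x-\E\x\|^2\min\{1,\rho\|\x-\E\x\|^2\}\bigr],\qquad
\gamma(\rho)=\rho\log(\eu/\rho)+\kappa(\rho).
\]
By dominated convergence, $\gamma(\rho)\to0$ as $\rho\to0$. If $\E\|\x\|^4<\infty$, then $\gamma(\rho)\le C\rho\log(\eu/\rho)$.

\begin{theorem}[Oracle equivalence of $\bms$]\label{thm:oracle}
For every $n$ and every group structure,
\[
\E\min\bigl\{1,\,W\|\bms-\bor\|^2\bigr\}+\E\min\bigl\{1,\,\|\hat\bA/W-\bS\|^2\bigr\}\le C\gamma(\rho).
\]
\end{theorem}

The estimator is equivariant, so its difference from the oracle is independent of the oracle given the covariates. \citet{Rot} used this fact for generalized least squares with a parametric covariance. Here it turns Theorem~\ref{thm:oracle} into a normal approximation that is accurate to second order.

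\begin{theorem}[Efficiency and normal approximation]\label{thm:normal}
Let $\bZ_n=\sqrt W\,\bS^{1/2}(\bms-\bb)$ and $\bZ\sim\N(\mathbf0,\bI_p)$. For every $n$, every group structure and every Borel set $B\subset\R^p$,
\[
|P(\bZ_n\in B)-P(\bZ\in B)|\le
\begin{cases}
C\gamma(\rho)&\text{if }B=-B,\\
C\sqrt{\gamma(\rho)}&\text{in general.}
\end{cases}
\]
In particular, along any sequence of models with $F$ fixed and $\rho\to0$,
\[
\sqrt W\,(\bms-\bb)\xrightarrow{d}\N(\mathbf0,\bS^{-1})
\quad\text{and}\quad
\hat\bA^{1/2}(\bms-\bb)\xrightarrow{d}\N(\mathbf0,\bI_p).
\]
\end{theorem}

The last statement gives confidence regions that can be computed from the data and have the same asymptotic size as those of the oracle.

\subsection{The minimax cost of unknown groups}

\begin{definition}[Coverage deficit]
Fix $\ba\in\R^p\setminus\{\mathbf0\}$ and $\tau>0$. The coverage deficit of an estimator $\check\bb$ is
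\[
\mathcal D(\check\bb)=2\Phi(\tau)-1-P\Bigl(|\ba^\top(\check\bb-\bb)|\le\tau\sqrt{\ba^\top\bS^{-1}\ba/W}\Bigr),
\]
where $\Phi$ is the standard normal distribution function.
\end{definition}

Let $\Theta_n(\bar\rho)$ be the set of all $\bb$ and all group structures on $n$ observations with $\rho\le\bar\rho$.

\begin{theorem}[Sharp minimax rate]\label{thm:lower}
There is $c>0$, depending only on $F$, $\ba$ and $\tau$, such that for all $n\ge3$ and $3/n\le\bar\rho\le1$,
\[
\inf_{\check\bb}\sup_{\Theta_n(\bar\rho)}\mathcal D(\check\bb)\ge c\,\bar\rho\log(\eu/\bar\rho).
\]
The infimum is over all estimators, including randomized ones, and the bound holds even if $F$ is known and all variances are known to equal one. If $\E\|\x\|^4<\infty$, then for all such $n$ and $\bar\rho$,
\[
\sup_{\Theta_n(\bar\rho)}\mathcal D(\bms)\le C\,\bar\rho\log(\eu/\bar\rho).
\]
\end{theorem}

By Theorems~\ref{thm:normal} and~\ref{thm:lower}, the oracle limit can be attained uniformly over $\Theta_n(\bar\rho_n)$ if and only if $\bar\rho_n\to0$. This equivalence needs only two moments. Since the lower bound uses known equal variances, unknown and unrestricted variances change the minimax deficit by at most a constant factor when the covariates have four moments.

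\subsection{Comparison with the EM estimator}

Under the assumptions of \citet{LY}, the covariance \eqref{eq:LY} exceeds $W^{-1}\bS^{-1}$ by the factor
\begin{equation}\label{eq:ratio}
\frac{n_0}{n_0-1}\Bigl(\frac1n\sum_jn_j\sigma_j^2\Bigr)\Bigl(\frac1n\sum_jn_j\sigma_j^{-2}\Bigr)\ge\frac{n_0}{n_0-1}.
\end{equation}
Hence $\bem$ has limiting deficit at least $2\Phi(\tau)-2\Phi(\tau\sqrt{1-1/n_0})>0$, whatever the number of groups. The deficit of $\bms$ tends to zero if $k=o(n)$. By Theorem~\ref{thm:normal}, it stays below that of $\bem$ in the limit whenever $k/n$ is below a positive constant depending on $F$, $\tau$, $n_0$ and the variance bounds. For larger $k/n$ the theorem of Li and Yang still applies to groups aligned with their windows, and we claim no improvement there.

\section{Examples}\label{sec:examples}

The comparisons in this section are calculated from the theorems. They are not simulation results.

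\begin{example}[Unequal variances]
In the first simulation design of \citet{LY}, the groups have equal size, $\sigma_j$ is uniform on $(1,2)$ and $n_0=10$. As the number and size of the groups grow, \eqref{eq:ratio} tends to $\frac{10}9\cdot\frac73\cdot\frac12\approx1.30$. For two equal groups with standard deviations $1$ and $10$, it is about $28.3$.
\end{example}

\begin{example}[A short precise stretch]
Let all variances equal one, except on a stretch of length $d_n$ and unknown position where they equal $n^{-2}$. The three groups may have arbitrary intercepts. Suppose $d_n=o(n)$ and $d_n\to\infty$, for instance at rate $\log\log n$. Then $\rho\le2/n+1/d_n\to0$, and $\bms$ is efficient with rate $1/(n\sqrt{d_n})$. The rate in \eqref{eq:LY} is $1/\sqrt n$.
\end{example}

\begin{example}[Isolated outliers]
In a sample with a common intercept and unit variance, give $o(n)$ observations arbitrary intercepts and arbitrary variances larger than one. Then $\rho\to0$, and $\bms$ has the same limit as least squares on the uncontaminated sample. A single such observation can make the error of $\bem$ arbitrarily large, because $\bem$ is linear in the responses.
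\end{example}

\section{Conclusion}\label{sec:conclusion}

Efficient variance weighting is possible without knowing the change points and without detecting them consistently. In the minimax sense it is possible exactly when $\rho\to0$, and for covariates with four moments the remaining cost is of order $\rho\log(\eu/\rho)$. One estimator attains this order for all intercepts and variances.

Several questions remain. We have not identified the constant in the minimax deficit. The numerical constants in MSW were chosen to keep the proofs short, and we have not studied its behavior in small samples. Unlike $\bem$, it is not claimed to be exactly unbiased. Finally, the analysis keeps the Gaussian errors, i.i.d.\ covariates and fixed dimension of \citet{LY}, and each of these would be worth relaxing.

\appendix
\section{Proofs}

Replacing $\x_i$ by $\x_i-\E\x$ and $c_j$ by $c_j+\E\x^\top\bb$ shifts all residuals and all fitted values $a$ by one constant. It leaves $\tilde\bb$, $R_L$, $\bms$, $\hat\bA$ and $\bor$ unchanged. In proving the upper bounds we therefore assume $\E\x=\mathbf0$. We also assume $\rho\le\rho_0$ with $\rho_0\le1/2$ small, since otherwise the bounds in Theorems~\ref{thm:oracle} and~\ref{thm:normal} hold by enlarging $C$. Note that $w_i\le V$ and $T\ge c/\rho$.

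Write $u_i=\nu_i+\varepsilon_i$ and $z_i=\sqrt{w_i}\,\varepsilon_i$. When a single fold $f$ is under discussion, we drop its superscript and write $u_t,z_t,w_t$ for the values at index $i_f(t)$. The covariates of a fold are i.i.d.\ and independent of the allocation, the errors and the other folds.

For a set $K$ of cells, let $W_K\le4|K|V$ be the total precision of its $4|K|$ observations. Call a set of observations or cells \emph{pure} if it lies in one group. We use two elementary facts.

\begin{itemize}
\item[(F1)] Cut $1,\dots,n$ into consecutive intervals of length $d$ and a shorter remainder. The impure intervals and the remainder have total precision at most $2dV$. Indeed, each of their indices is among the first $d$ or last $d$ of its group.
\item[(F2)] If $\mathbf u$ is Gaussian with any mean and covariance at least $\sigma^2\bI$, and $\Pi$ is an orthogonal projection of rank at least $d$, then $\|\Pi\mathbf u\|^2$ is stochastically at least $\sigma^2\chi_d^2$. To see this, write $\mathbf u$ as $\N(\mathbf0,\sigma^2\bI)$ plus an independent vector, condition on the latter, and compare a noncentral chi-square with a central one.
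\end{itemize}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:blocks}
Fix a fold $f$. Conditionally on the allocation, all covariates and the other folds, $\E q_b^4\le CW_b^4$. Moreover, there is an event $\mathcal E_f$, determined by the $q_b$ of this fold, with $P(\mathcal E_f^c)\le C\rho$, on which
\[
\sum_{b\ \mathrm{pure}}\sqrt{q_bW_b}\ge cW,\quad cW\le\sum_bq_b\le CW,\quad\sum_bq_b^2\le CVW,\quad\max_bq_b\le\sqrt\rho\sum_bq_b .
\]
\end{lemma}

\begin{proof}
Every variance in block $b$ is at least $1/W_b$, and the residual projection has rank at least $m-2-(p+1)=9$. Since $\E(\chi_9^2)^{-4}<\infty$, (F2) gives the first claim. Consequently $\sum_b\E q_b^j\le CV^{j-1}W$ for $j=1,\dots,4$.

In a pure block, $1/q_b$ is at most the sum of $m-2$ squared errors of variance $4m/W_b$. Jensen's inequality gives $\E q_b\ge cW_b$ and $\E\sqrt{q_bW_b}\ge cW_b$. By (F1), the pure blocks have total precision at least $W-8mV\ge W/2$.

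The $q_b$ are independent. The first two sums in the statement thus have means of exact order $W$ and variances at most $CVW$. The third has mean at most $CVW$ and variance at most $CV^3W$. Chebyshev's inequality gives the first three bounds outside an event of probability $C\rho$. The last follows from $P(\max_bq_b>c\sqrt\rho\,W)\le CV^3W/(\rho^2W^4)=C\rho$.
\end{proof}

We take $\mathcal E=\mathcal E_2$. For a batch $K$, let $\bar q_K$ be the average of $q_b^{(2)}$ over its blocks. Constraint \eqref{eq:fit} and $\ell\ge4\lambda^2$ give $S_K\le\frac32s\sqrt\ell$. Also $S_K^2\ge\sum_{b\subset K}1/q_b^{(2)}\ge\ell/(m\bar q_K)$. Hence
\begin{equation}\label{eq:what}
\hat w_{L,t}\le\frac{9\ell}{4S_K^2}\le3m\bar q_K\quad(t\in K),\qquad(\E\bar q_K^4)^{1/4}\le CW_K/\ell,
\end{equation}
where the moment bound holds conditionally as in Lemma~\ref{lem:blocks}. In particular, on $\mathcal E$ and for all $L$,
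\begin{equation}\label{eq:wsum}
\sum_t\hat w_{L,t}\le CW,\qquad\sum_t\hat w_{L,t}^2\le CVW .
\end{equation}

\begin{lemma}\label{lem:huber}
Let $u=\nu+Z/\sqrt w$ with $Z\sim\N(0,1)$. Let $(\hat w,\psi)$ have the form \eqref{eq:score} with fixed $a$, $s$ and $\lambda\ge1$, or be zero. Write $\psi=\psi(u)$, $\psi'=\psi'(u)$ and $D=\E(\psi-\sqrt wZ)^2$. With absolute constants,
\begin{itemize}
\item[(i)] $\E(\psi^2-2\psi')=D-w$ and $|\E\psi'-w|\le\sqrt{wD}$;
\item[(ii)] $(\sqrt{\hat w}-\sqrt w)^2\le CD$;
\item[(iii)] $\E\{\psi^2-2\psi'-w(Z^2-2)\}^2\le C\lambda^2(w+\hat w)D$;
\item[(iv)] $\E(\psi^2-2\psi')^2\le C\lambda^2\hat wD$ if $\hat w\le w/4$.
\end{itemize}
\end{lemma}

\begin{proof}
By a change of location and scale, take $\nu=0$ and $w=1$. Then $\psi(z)=\alpha[\alpha z+\mu]_\lambda$ with $\alpha=\sqrt{\hat w}$ and some $\mu\in\R$. Let $e(z)=\psi(z)-z$, so that $D=\E e^2$. Part (i) follows from Stein's identity $\E\psi'=\E Z\psi$ and the Cauchy--Schwarz inequality.

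(ii) If $\alpha\ge2$, then $P(|\alpha Z+\mu|\ge1)\ge1/2$, so $\sqrt D\ge\alpha/\sqrt2-1\ge\alpha/5$. Suppose $\alpha<2$. The function $e$ has at most two kinks, so it is affine on a subinterval of $[-1,1]$ of length $2/3$. The squares of its two coefficients there sum to at most $CD$. Either the slope is $-1$, which forces $D\ge c$, or
\begin{equation}\label{eq:affine}
(\alpha^2-1)^2+\alpha^2\mu^2\le CD .
\end{equation}
Both alternatives give (ii).

(iii) The variable in braces is $e\cdot(\psi+Z)-2e'$, and $\E e^2\psi^2\le\lambda^2\alpha^2D$. It remains to show
\begin{equation}\label{eq:reverse}
\E(Z^2e^2+e'^2)\le C\lambda^2(1+\alpha^2)D .
\end{equation}
Let $c'$ be a small absolute constant. If $D\ge c'$, then $1+\alpha^2\le CD$ by (ii), while the left side of \eqref{eq:reverse} is at most $C\lambda^2(1+\alpha^2)^2$. This proves \eqref{eq:reverse} in that case.

If $D<c'$, the proof of (ii) shows that \eqref{eq:affine} holds, so $1/2\le\alpha\le2$ and $|\mu|\le1$. Write $e=e_0-g$ with
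\[
e_0(z)=(\alpha^2-1)z+\alpha\mu,\qquad g(z)=\alpha^2\{(z-t_+)_+-(-z-t_-)_+\},
\]
where $t_\pm=(\lambda\mp\mu)/\alpha\in[0,4\lambda]$. By \eqref{eq:affine}, $\E(e_0^2+Z^2e_0^2+e_0'^2)\le CD$, and hence $\E g^2\le CD$. Let $\phi$ be the standard normal density. For $j=0,2,4$, uniformly in $t\ge0$,
\[
\E[(Z-t)^j\ind\{Z>t\}]=\phi(t)\int_0^\infty v^j\eu^{-tv-v^2/2}\,dv\asymp\phi(t)(1+t)^{-j-1}.
\]
Therefore $\E(Z^2g^2+g'^2)\le C\lambda^2\E g^2$, which gives \eqref{eq:reverse}.

(iv) Here (ii) gives $D\ge c$, so $\E\psi^2\le2D+2\le CD$. Now use $\psi^2\le\lambda^2\alpha^2$ and $\psi'^2\le\alpha^4\le C\alpha^2D$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\varphi(v)=\min(v,v^2)$. Let the pairs $(g_t,\x_t)$ be independent, with $\x_t\sim F$ and $|g_t|\le a_t$ for numbers satisfying $\sum_ta_t\le CW$ and $\sum_ta_t^2\le CVW$. Then
\[
\E\,\varphi\Bigl(\Bigl\|W^{-1}\sum_t(g_t\x_t\x_t^\top-\E g_t\x_t\x_t^\top)\Bigr\|\Bigr)\le C\kappa(\rho).
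\]
\end{lemma}

\begin{proof}
Split $Y_t=g_t\x_t\x_t^\top/W$ according to whether $\|Y_t\|\le1$. Bound the centered sum of the small parts in $L^2$ and that of the large parts in $L^1$. Since $\varphi(v+v')\le4v^2+2v'$ for $v,v'\ge0$, the left side is at most $4\sum_t\E\varphi(\|Y_t\|)$. Finally,
\[
\varphi(\|Y_t\|)\le\Bigl(\frac{a_t}W+\frac{a_t^2}{VW}\Bigr)\|\x_t\|^2\min\{1,\rho\|\x_t\|^2\}.\qedhere
\]
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:theory}}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Condition on the allocation and on the $q_b$ of fold 1, and suppose $\mathcal E_1$ holds. Put $e_b=v_b-\bd_b^\top\bb$. The $\bd_b$ and $e_b$ are mutually independent, and the $\bd_b$ are identically distributed and symmetric with covariance $2\bS$. The vector $\bdel$ minimizes the convex function
\[
f(\bh)=\sum_b\frac{\sqrt{q_b}}{1+\|\bd_b\|}\bigl(|e_b-\bd_b^\top\bh|-|e_b|\bigr).
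\]
Since $\frac12(|e-v|+|e+v|)-|e|=(|v|-|e|)_+$, the symmetry of $\bd_b$ shows that every term has nonnegative mean, whether or not its block is pure.

In a pure block of precision $w=W_b/(4m)$ we have $e_b\sim\N(0,2/w)$. Thus, for $v\ge0$,
\[
\E(v-|e_b|)_+\ge\tfrac v2P(|e_b|\le v/2)\ge cv\min(1,\sqrt w\,v).
\]
If $\|\bh\|\le V^{-1/2}$ and $v=|\bd_b^\top\bh|$, then $\sqrt w\,v\le\|\bd_b\|$, and the minimum is at least $\sqrt w\,v/(1+\|\bd_b\|)$. The matrix $\E[\bd_b\bd_b^\top/(1+\|\bd_b\|)^2]$ is positive definite. Hence, for some constant $c'>0$,
\[
\E f(\bh)\ge c\|\bh\|^2\sum_{b\ \mathrm{pure}}\sqrt{q_bW_b}\ge c'W\|\bh\|^2\qquad(\|\bh\|\le V^{-1/2}).
\]

Let $Y(s)=\sup_{\|\bh\|\le s}|f(\bh)-\E f(\bh)|$, and let $\epsilon_b$ be independent random signs. The contraction inequality \citep[Theorem~4.12]{LT} states that
$\E G(\frac12\sup|\sum_b\epsilon_b\phi_b(t_b)|)\le\E G(\sup|\sum_b\epsilon_bt_b|)$
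for convex increasing $G\ge0$ and $1$-Lipschitz $\phi_b$ vanishing at zero, the suprema being over a bounded set of vectors $(t_b)$. Symmetrization, this inequality and Khintchine's inequality give
\[
\E Y(s)^6\le Cs^6\,\E\Bigl\|\sum_b\epsilon_b\frac{\sqrt{q_b}\,\bd_b}{1+\|\bd_b\|}\Bigr\|^6\le Cs^6W^3 .
\]
Take $s^2=v/W$ with $0<v\le1/\rho$. Outside an event of probability $Cv^{-3}$ we have $Y(s)<c'Ws^2$, so $f>0$ on the sphere of radius $s$. By convexity and $f(\mathbf0)=0$, it follows that $f>0$ outside that sphere too. In that case the $\bd_b$ span $\R^p$ and $\Gamma\le v$.

Let $\mathcal G$ be the event that $\mathcal E_1$ holds, the $\bd_b$ span $\R^p$ and $\Gamma\le1/\rho$. Then $P(\mathcal G^c)\le C\rho$ and $\E[\Gamma^2\ind_{\mathcal G}]\le\int_0^\infty2v\min(1,Cv^{-3})\,dv\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We work with fold 2, conditionally on $\F_1$. Thus $r_t=u_t-\x_t^\top\bdel$ with $\bdel$ fixed. The $u_t$ are independent, and $i_2(t)$ is uniform on the three indices of cell $t$ outside fold 1. Let $\mathbf X$ denote the covariates of fold 2, and let $R_{L,K}$ be the part of $R_L$ coming from batch $K$.

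\medskip
\emph{(a) A bound valid for every batch.}
For a set $H\subset\R$, let $N(H)=\#\{t\in K:u_t\in H\}$ and $\mu(H)=\E_1N(H)$. Put $\Xi_K=\sup_H\{\mu(H)-4N(H)\}_+$, where $H$ ranges over open half-lines. We claim that $\E_1\Xi_K^4\le C$.

It suffices to treat right half-lines. Each $u_t$ has a positive density, so for $1\le2^j<\ell$ there is a unique such half-line $H_j$ with $\mu(H_j)=2^j$. If $2^j\le\mu(H)<2^{j+1}$, then $H\supset H_j$ and
\[
\mu(H)-4N(H)\le2^{j+1}\ind\{N(H_j)<2^{j-1}\}.
\]
By Chernoff's bound this event has probability at most $\exp(-2^j/8)$. The supremum therefore has $L^4$ norm at most $1+\sum_{j\ge0}2^{j+1}\exp(-2^j/32)$, which proves the claim.

Let $(a,s)$ be the pair used on $K$. The set $\{u:|u-a|>s\sqrt v\}$ is a union of two half-lines. Integrating over $0<v<\lambda^2$ gives
\[
\int\Bigl[\frac{u-a}s\Bigr]_\lambda^2\,\mu(du)\le\frac4{s^2}\sum_{t\in K}(u_t-a)^2+2\lambda^2\Xi_K .
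\]
By \eqref{eq:fit}, $\sum_{t\in K}(r_t-a)^2=S_K^2+\ell(\bar r_K-a)^2\le3\ell s^2$. Also $R_{L,K}\le2W_K+6\int\psi^2\,d\mu$, where $\psi$ is the score used on $K$, because $3\mu$ is the sum of the laws of $u_i$ over the indices of $K$ outside fold 1. Combining these bounds with \eqref{eq:what},
\begin{equation}\label{eq:anybatch}
R_{L,K}\le CY_K+C\bar q_K^2\sum_{t\in K}(\x_t^\top\bdel)^2,\qquad Y_K=W_K+\ell\bar q_K(1+\Xi_K).
\end{equation}
The variable $\Xi_K$ is independent of $\mathbf X$. By \eqref{eq:what} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Y}
\E_1[Y_K^2\mid\mathbf X]\le CW_K^2 .
\end{equation}
The terms of \eqref{eq:anybatch} that involve $\bdel$, summed over all batches, have expectation at most $C\|\bdel\|^2\sum_KW_K^2/\ell\le C\Gamma V$. Whenever we use \eqref{eq:anybatch} below, it therefore remains only to account for $Y_K$.

\medskip
\emph{(b) Irregular batches.}
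For a pure batch $K$ of precision $w$, let $\eta_K=w\sum_{t\in K}(\x_t^\top\bdel)^2$. Let $\eta$ be the sum of the $\eta_K$ over pure batches, so that $\E_1\eta\le C\Gamma$. Call a batch \emph{regular} if it is pure and $\eta_K\le1$. This property is determined by $\mathbf X$.

By (F1), the irregular batches and the cells outside the batches have total precision at most $8\ell V+4\ell V\eta$. Outside the batches, $D_i(0)=w_i$. By \eqref{eq:Y}, all these cells contribute at most $CL(1+\Gamma)V$ to $\E_1R_L$.

\medskip
\emph{(c) Bad windows.}
Call a window \emph{good} if every run $J$ in it satisfies
\[
\sqrt{|J|}\,|\bar z_J|\le\lambda-1,\qquad\Bigl|\Bigl\{\sum_{t\in J}(z_t-\bar z_J)^2\Bigr\}^{1/2}-\sqrt{|J|}\Bigr|\le\lambda-1 .
\]
The $z_t$ are i.i.d.\ standard normal. The root sum of squares is a $1$-Lipschitz function of them, with mean between $\sqrt{|J|-2}$ and $\sqrt{|J|}$. A window contains at most $4^L$ runs. By Gaussian concentration, it is bad with probability at most $4\cdot4^L\eu^{-(\lambda-2)^2/2}\le4\eu^{-3L}$. By \eqref{eq:Y} and the Cauchy--Schwarz inequality, bad windows contribute at most $C\eu^{-3L/2}W$.

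\medskip
\emph{(d) Regular batches in good windows.}
Partition all regular batches into runs, called \emph{atoms}, by scanning from left to right. Extend an atom for as long as the next batch is regular, lies in the same group and window, and keeps the sum of the $\eta_K$ over the atom at most one.

An atom can start only at the first pure batch of a group, at a window boundary, after a pure batch with $\eta_K>1$, or because the sum would exceed one. In the last case two consecutive atoms have total $\eta_K$ larger than one. So the last two cases together occur at most $2\eta$ times. Group $j$ contains at most $1+2^{-L}n_j$ window boundaries. Writing $w(A)$ for the precision of one observation in atom $A$, we obtain
\begin{equation}\label{eq:atoms}
\sum_Aw(A)\le2V+2^{-L}W+2V\eta .
\end{equation}

Consider an atom $A$ in a good window, with intercept $\nu$ and variance $\sigma^2=1/w$. On $A$, the vector with entries $(r_t-\nu)/\sigma$ is within Euclidean distance one of the vector with entries $z_t$. Hence $(\nu,\sigma)$ fits $A$. A piece that starts inside $A$ therefore reaches at least the end of $A$, so $A$ meets at most two pieces.

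Let $J$ be the intersection of $A$ with a piece fitted by $(a,s)$. Both pairs satisfy \eqref{eq:fit} on $J$, and $|J|\ge4\lambda^2$. Thus
\[
\max\{|a-\nu|,|s-\sigma|\}\le\lambda(s+\sigma)/\sqrt{|J|}\le(s+\sigma)/2 .
\]
It follows that $\sigma/3\le s\le3\sigma$ and that the maximum is at most $4\lambda\sigma/\sqrt{|J|}\le2\sigma$. Let $i$ be an index in a cell $t\in J$. Separating the linear part of the score from the effect of clipping gives
\begin{align*}
D_i(\psi_{L,t})&\le2\E\Bigl(\frac{\nu-a+\sigma Z}{s^2}-\frac Z\sigma\Bigr)^2+\frac2{s^4}\E\bigl(|\nu-a+\sigma Z|-\lambda s\bigr)_+^2\\
&\le Cw\lambda^2/|J|+Cw\,\E(|Z|+2-\lambda/3)_+^2\le Cw\,(L/|J|+\eu^{-L}),
\end{align*}
where the last step uses $\lambda^2/18=25L/18$ and $25/18>1$. Summing over cells, the contribution to $R_L$ is at most $CL\sum_Aw(A)+C\eu^{-L}W$. Taking expectations in \eqref{eq:atoms} and adding (a)--(c) proves the lemma.
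\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We first control weights that are much too large. Let $B_L=\sum_t\hat w_{L,t}^2\ind\{\hat w_{L,t}>9V\}$. All variances are at least $1/V$, so \eqref{eq:what} and (F2) give
\[
P(\hat w_{L,t}>9V\mid\F_1)\le P(\chi_{\ell-1}^2<\ell/4)\le\eu^{\ell/4}3^{-(\ell-1)/2}\le\eu^{-2L}.
\]
By \eqref{eq:what} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:BL}
\E_1B_L\le C\eu^{-L}\sum_KW_K^2/\ell\le C\eu^{-L}VW .
\end{equation}

Now condition on $\F_2$, suppose that $\mathcal E$ holds, and work with fold 3. Since $Q/q_{\max}\ge\rho^{-1/2}$, the set $\mathcal L$ contains the nonrandom level $L_*$ with $\log_2(1/\rho)\le L_*<2\log_2(1/\rho)$. Define
\[
\tilde R_L=\E_2\sum_t\{\psi_{L,t}(r_t)-\sqrt{w_t}z_t\}^2,\qquad M_L=\tilde R_L+2^{-L}Q .
\]
The index $i_3(t)$ is uniform on the two remaining indices of its cell, and $\psi_{L,t}$ is $\hat w_{L,t}$-Lipschitz. Minkowski's inequality and \eqref{eq:wsum} give, for all $L$,
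\begin{equation}\label{eq:Rtilde}
\bigl\{\tilde R_L^{1/2}-(R_L/2)^{1/2}\bigr\}^2\le C\|\bdel\|^2\sum_t\hat w_{L,t}^2\le C\Gamma V .
\end{equation}

Put $\omega=\min\{9V,3mq_{\max}\}$ and
\[
\xi_{L,t}=\psi_{L,t}(r_t)^2-2\psi_{L,t}'(r_t)-w_t(z_t^2-2)\ind\{w_t\le4\omega\},\qquad\zeta_L=\sum_t(\xi_{L,t}-\E_2\xi_{L,t}).
\]
Given also $i_3(t)$ and $\x_t$, the residual $r_t$ is a constant plus $z_t/\sqrt{w_t}$, so Lemma~\ref{lem:huber} applies. By part (i), the criterion in \eqref{eq:select} equals $M_L+\zeta_L$ plus a term that does not depend on $L$.

If $\hat w_{L,t}\le\omega$, the conditional second moment of $\xi_{L,t}$ is at most $CL\omega$ times that of $\psi_{L,t}(r_t)-\sqrt{w_t}z_t$. This is part (iii) when $w_t\le4\omega$, and part (iv) when $w_t>4\omega$. If $\hat w_{L,t}>\omega$, then $\hat w_{L,t}>9V\ge w_t$ by \eqref{eq:what}, and the second moment is at most $CL^2\hat w_{L,t}^2$. The cells are independent, so
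\[
\E_2\zeta_L^2\le CL\omega\tilde R_L+CL^2B_L .
\]
By definition, $M_{\hat L}+\zeta_{\hat L}\le M_{L_*}+\zeta_{L_*}$. Together with $|\zeta_L|\le M_L/2+\zeta_L^2/(2M_L)$, this gives $M_{\hat L}\le2M_{L_*}+2\zeta_{L_*}+\sum_{L\in\mathcal L}\zeta_L^2/M_L$. Since $Q\ge cW$,
\begin{equation}\label{eq:holdout}
\E_2M_{\hat L}\le2M_{L_*}+C\omega\sum_{L\in\mathcal L}L+\frac CW\sum_LL^22^LB_L .
\end{equation}
The levels form a geometric sequence, and $\log(\eu v)\le v$ for $v>0$. Hence
\[
\omega\sum_{L\in\mathcal L}L\le C\omega\log\frac{\eu Q}{q_{\max}}\le C\omega\Bigl\{\log\frac1\rho+\frac{\rho Q}{q_{\max}}\Bigr\}\le CV\log(\eu/\rho).
\]
By \eqref{eq:BL}, the last term of \eqref{eq:holdout} has $\E_1$-expectation at most $CV$. By \eqref{eq:Rtilde}, Lemma~\ref{lem:level} and $2^{-L_*}\le\rho$, we have $\E_1[M_{L_*}\ind_{\mathcal E}]\le C(1+\Gamma)V\log(\eu/\rho)$. Finally, \eqref{eq:Rtilde} gives $R_{\hat L}\le4M_{\hat L}+C\Gamma V$ on $\mathcal E$, and the lemma follows.
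\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Condition on $\F_3$, suppose that $\mathcal G\cap\mathcal E$ holds, and work with fold 4. Then $\bdel$, $w_t$, $\hat w_t=\hat w_{\hat L,t}$, $\psi_t=\psi_{\hat L,t}$ and $R=R_{\hat L}$ are fixed. The numbers $D_t=D_{i_4(t)}(\psi_t)$ sum to at most $R$. Put
\[
\theta=(1+\Gamma)\{\rho+\kappa(\rho)\}+R/W .
\]
Call a random vector or matrix $Y$ \emph{small} if $\E_3\min(1,\|Y\|^2)\le C\theta$. A sum of a bounded number of small terms is small.

Write $\psi_t(r_t)=\psi_t(u_t)-g_t\x_t^\top\bdel$, where $g_t=\int_0^1\psi_t'(u_t-v\x_t^\top\bdel)\,dv\in[0,\hat w_t]$. Let $e_t=\psi_t(u_t)-\sqrt{w_t}z_t$, with average $\bar e$. When $\hat\bA_1$ is invertible, \eqref{eq:onestep} becomes
\begin{equation}\label{eq:expand}
\sqrt W(\hat\bb_1-\bb)=W\hat\bA_1^{-1}\Bigl\{\bU_1+\mathbf e+\frac{\hat\bA_1-\bH}W\sqrt W\bdel\Bigr\},
\end{equation}
where $\bH=\sum_tg_t(\x_t-\bar\x)\x_t^\top$ and
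\[
\bU_1=\frac1{\sqrt W}\sum_t\sqrt{w_t}z_t\x_t,\qquad
\mathbf e=\frac1{\sqrt W}\Bigl\{\sum_t\x_t(e_t-\bar e)-\bar\x\sum_t\sqrt{w_t}z_t\Bigr\}.
\]
The covariates are centered and independent of the $e_t$ and $z_t$. Thus $\E_3\|\mathbf e\|^2\le C(R/W+1/T)$, and $\mathbf e$ is small.

We next show that $\hat\bA_1/W-\bS/4$ and $\bH/W-\bS/4$ are small. Deleting $\bar\x$ from their definitions changes them by at most $C(\|\bar\x\|Y+\|\bar\x\|^2)$, where $Y=W^{-1}\sum_t\hat w_t\|\x_t\|$. By \eqref{eq:wsum}, $Y$ has mean at most $C$ and variance at most $C\rho$, so $Y\le C$ outside an event of probability $C\rho$. As $\E_3\|\bar\x\|^2\le C\rho$, this change is small. By Lemma~\ref{lem:matrix}, the deviations of $W^{-1}\sum_t\hat w_t\x_t\x_t^\top$ and $W^{-1}\sum_tg_t\x_t\x_t^\top$ from their means are small.

It remains to compare these means with $\bS/4$. By (F1), $|\sum_tw_t-W/4|\le8V$. By Lemma~\ref{lem:huber}(ii), \eqref{eq:wsum} and the Cauchy--Schwarz inequality, $\sum_t|\hat w_t-w_t|\le C\sqrt{WR}$. This settles the first mean. For the second, the total variation distance between $\N(0,1)$ and $\N(v,1)$ is at most $\min(1,|v|)$, and $w_t\|\bdel\|^2\le\rho\Gamma$. Lemma~\ref{lem:huber}(i) therefore gives
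\[
\bigl|\E_3[g_t\mid\x_t]-w_t\bigr|\le\sqrt{w_tD_t}+\hat w_t\min\{1,\sqrt{\rho\Gamma}\,\|\x_t\|\}.
\]
By the Cauchy--Schwarz inequality,
\[
\Bigl\|\sum_t(\E_3g_t\x_t\x_t^\top-w_t\bS)\Bigr\|\le C\sqrt{WR}+CW\sqrt{(1+\Gamma)\kappa(\rho)}\le CW\sqrt\theta,
\]
as required.

Let $\mathcal A$ be the event that $\|\hat\bA_1/W-\bS/4\|\le\min\{1,\lambda_{\min}(\bS)/8\}$ and $\sum_tw_t\|\x_t\|^2\le CW$. It depends only on the covariates. By what we have just shown and Lemma~\ref{lem:matrix}, its complement has probability at most $C\theta$. On $\mathcal A$,
\[
\|W\hat\bA_1^{-1}\|\le C,\qquad\|W\hat\bA_1^{-1}-4\bS^{-1}\|\le C\|\hat\bA_1/W-\bS/4\|,
\]
and the second moment of $\bU_1$ given the covariates is at most $C$. Hence \eqref{eq:expand} yields
\[
\E_3\min\bigl\{1,\|\sqrt W(\hat\bb_1-\bb)-4\bS^{-1}\bU_1\|^2\bigr\}\le C(1+\Gamma)\theta .
\]
By Lemmas~\ref{lem:pilot} and~\ref{lem:select},
\[
\E[(1+\Gamma)\theta\ind_{\mathcal G\cap\mathcal E}]\le C\gamma(\rho)\,\E[(1+\Gamma)^2\ind_{\mathcal G}]\le C\gamma(\rho),
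\]
and the complement of $\mathcal G\cap\mathcal E$ has probability at most $C\rho$.

The same bounds hold for each of the four rotations, because a rotated allocation is again uniform. Put $\bU=W^{-1/2}\sum_{i=1}^n\sqrt{w_i}z_i\x_i$. It differs from $\bU_1+\dots+\bU_4$ by at most three terms, each of second moment at most $C\rho$. Combining the rotations gives the asserted bound for $\hat\bA$, and also
\begin{equation}\label{eq:linear}
\E\min\bigl\{1,\|\sqrt W(\bms-\bb)-\bS^{-1}\bU\|^2\bigr\}\le C\gamma(\rho).
\end{equation}

For the oracle, $\bA_*/W=W^{-1}\sum_iw_i\x_i\x_i^\top-\bar\x_w\bar\x_w^\top$ and $\E\|\bar\x_w\|^2\le C\rho$. Lemma~\ref{lem:matrix} and $\varphi(v+v')\le4\varphi(v)+4\varphi(v')$ give
\begin{equation}\label{eq:Astar}
\E\varphi(\|\bA_*/W-\bS\|)\le C\gamma(\rho),\qquad\|\E\bA_*/W-\bS\|\le C\rho .
\end{equation}
When $\bA_*$ is invertible,
\[
\sqrt W(\bor-\bb)=W\bA_*^{-1}\Bigl\{\bU-\bar\x_wW^{-1/2}\sum_i\sqrt{w_i}z_i\Bigr\},
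\]
and the subtracted term has second moment at most $C\rho$. The argument with the event $\mathcal A$, now applied to $\bA_*/W-\bS$, shows that \eqref{eq:linear} also holds for $\bor$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Condition on the covariates and the allocation, and suppose that $\bA_*$ is invertible. Equivalently, the design with an intercept has full rank. Replace each $y_i$ by $y_i+\x_i^\top\bh+h_0$. The $q_b^{(f)}$ are unchanged, $\tilde\bb$ increases by $\bh$, and all residuals and fitted values $a$ increase by $h_0$. The pieces, the scales $s$, the level $\hat L$ and the matrices $\hat\bA_g$ are unchanged. Thus $\bms$ increases by $\bh$, also when the least squares fallback is used, and so does $\bor$.

It follows that $\bm\Delta=\sqrt W\bS^{1/2}(\bms-\bor)$ depends on the responses only through the residual vector of the oracle's weighted regression. That vector is independent of $\bor$, because the errors are Gaussian. Given the covariates, the allocation and that vector, we therefore have
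\[
\bZ_n\sim\N(\bm\Delta,\bM^{-1}),\qquad\bM=\bS^{-1/2}\bA_*\bS^{-1/2}/W .
\]

Let $\pi_B$ be the corresponding conditional probability of $\{\bZ_n\in B\}$. On the set $\|\bm\Delta\|\le1$, $\|\bM-\bI_p\|\le1/2$, the first two derivatives of the normal density with respect to $(\bm\Delta,\bM)$ are bounded in $L^1$. Taylor's formula at $(\mathbf0,\bI_p)$ gives
\begin{multline*}
\bigl|\pi_B-P(\bZ\in B)-\mathbf v_B^\top\bm\Delta\ind\{\|\bm\Delta\|\le1\}-\mathrm{tr}\{\bm\Lambda_B(\bM-\bI_p)\}\bigr|\\
\le C\min(1,\|\bm\Delta\|^2)+C\varphi(\|\bM-\bI_p\|),
\end{multline*}
where $\mathbf v_B=\E[\bZ\ind\{\bZ\in B\}]$ and the matrix $\bm\Lambda_B$ are nonrandom and bounded uniformly in $B$. Since $0\le\pi_B\le1$, the inequality remains true outside that set after enlarging $C$. This includes the case of singular $\bA_*$.

Take expectations and use Theorem~\ref{thm:oracle} and \eqref{eq:Astar}. The right side contributes at most $C\gamma(\rho)$, and the trace term at most $C\rho$. The term in $\mathbf v_B$ contributes at most $C\sqrt{\gamma(\rho)}$, and it vanishes if $B=-B$. As $\gamma$ is bounded on $(0,1]$, both bounds follow. The limit statements follow from these bounds, from $\hat\bA/W\xrightarrow{P}\bS$ and from Slutsky's theorem.
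\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:normal} applied to a symmetric slab, since $\rho\log(\eu/\rho)$ increases on $(0,1]$. In the lower bound, constants may depend on $F$, $\ba$ and $\tau$.

\medskip
\emph{(a) A prior.}
Put $h=\lfloor\bar\rho n/3\rfloor\ge1$, $d=\lfloor n/h\rfloor$ and $A^2=\frac12\log d$. Then $h\ge\bar\rho n/6$ and $d\ge\max(3,2/\bar\rho)$, so
\begin{equation}\label{eq:size}
c\,\bar\rho\log(\eu/\bar\rho)\le hA^2/n\le1 .
\end{equation}
Take $h$ disjoint intervals of $d$ indices. Let $\bm\mu\in\R^n$ equal $A$ at one uniformly chosen index of each interval, independently across intervals, and zero elsewhere. Independently, let $\vartheta\sim\N(0,S^2)$ with $S\ge1$. With $\mathbf v=\bS^{-1}\ba/\sqrt{\ba^\top\bS^{-1}\ba}$, set
\[
\bb=\vartheta\mathbf v,\qquad\nu_i=\mu_i-\vartheta\,\E\x^\top\mathbf v,\qquad w_i=1 .
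\]
There are at most $2h+1\le\bar\rho n$ groups, so the prior is supported on $\Theta_n(\bar\rho)$. The model reads $\mathbf y=\vartheta\bm\xi+\mathbf u$, where $\mathbf u=\bm\mu+\bm\varepsilon$ and the $\xi_i=(\x_i-\E\x)^\top\mathbf v$ are i.i.d.\ with mean zero and variance one. For $\check\vartheta=\ba^\top\check\bb/\sqrt{\ba^\top\bS^{-1}\ba}$, the coverage event is $\{\sqrt n\,|\check\vartheta-\vartheta|\le\tau\}$.

\medskip
\emph{(b) The locations remain uncertain.}
Draw $\bm\mu'$ from the conditional law of $\bm\mu$ given $\mathbf u$, conditionally independently of everything else. In one interval, let $\pi_1,\dots,\pi_d$ be the conditional probabilities of the $d$ locations. Let $\Lambda_1,\dots,\Lambda_d$ be their likelihood ratios with respect to pure noise, whose expectation we denote by $\E^0$. Since $\E^0\Lambda_j^2=\eu^{A^2}$, the probability that $\bm\mu$ and $\bm\mu'$ agree on this interval is
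\[
\E\sum_j\pi_j^2\le\E\max_j\pi_j=\frac1d\,\E^0\max_j\Lambda_j\le\frac1d\,(d\,\eu^{A^2})^{1/2}=d^{-1/4}\le3^{-1/4}.
\]
Thus $\mathbf g=\bm\mu-\bm\mu'$ satisfies $\E\|\mathbf g\|^2\ge chA^2$ and $\|\mathbf g\|^2\le2hA^2$, whence $\E\|\mathbf g\|\ge cA\sqrt h$.

The vector $\bm\xi$ is independent of $\mathbf g$. Symmetrization with random signs $\epsilon_i$, followed by the inequalities of Jensen and Khintchine, gives
\[
\E|\bm\xi^\top\mathbf g|\ge\tfrac12\E|\xi_1|\cdot\E\Bigl|\sum_i\epsilon_ig_i\Bigr|\ge cA\sqrt h .
\]
Also $\E(\bm\xi^\top\mathbf g)^2\le2hA^2$. By the Paley--Zygmund inequality, $P(|\bm\xi^\top\mathbf g|\ge c'A\sqrt h)\ge c'$ for some constant $c'>0$. For suitable constants it follows that
\begin{equation}\label{eq:anti}
P\bigl(|\bm\xi^\top\mathbf g|\ge c'A\sqrt h,\ c\le\|\bm\xi\|^2/n\le C\bigr)\ge c'/2 .
\end{equation}
Indeed, the upper restriction costs probability at most $c'/4$ by Markov's inequality. The lower restriction costs at most $c'/4$ for $n\ge n'$, with $n'$ a constant, by the law of large numbers. For $n<n'$ it costs nothing if $c$ is small, because the first event implies $\|\bm\xi\|^2\ge c'^2/2$.

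\medskip
\emph{(c) The resulting deficit.}
Put $J=\|\bm\xi\|^2+S^{-2}$ and
\[
\Delta=\sqrt J\,\{\check\vartheta-\bm\xi^\top(\mathbf y-\bm\mu)/J\},
\]
and define $\Delta'$ in the same way with $\bm\mu'$. The estimator depends on $\bm\mu$ only through $\mathbf u$, so $(\Delta,J)$ and $(\Delta',J)$ have the same law. Since $\Delta-\Delta'=\bm\xi^\top\mathbf g/\sqrt J$, \eqref{eq:anti} gives
\begin{equation}\label{eq:Delta}
P\bigl(\Delta^2\ge chA^2/n,\ c\le J/n\le C\bigr)\ge c'/4 .
\end{equation}

Given the data, $\bm\mu$ and any randomization, $\vartheta$ is normal with mean $\bm\xi^\top(\mathbf y-\bm\mu)/J$ and variance $1/J$. The conditional coverage probability is therefore $G_s(\Delta)=\Phi(\Delta+s)-\Phi(\Delta-s)$ with $s=\tau\sqrt{J/n}$. We have $G_s'(\Delta)=-2\phi(s)\eu^{-\Delta^2/2}\sinh(s\Delta)$. Thus $G_s(\Delta)\le G_s(0)$ always, and $G_s(0)-G_s(\Delta)\ge c\min(1,\Delta^2)$ for $s$ in a compact subset of $(0,\infty)$.

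The function $v\mapsto2\Phi(\tau\sqrt v)-1$ is concave, and $\E J/n=1+1/(nS^2)$. By Jensen's inequality, \eqref{eq:size} and \eqref{eq:Delta}, the coverage probability averaged over the prior is at most
\[
2\Phi\bigl(\tau\sqrt{1+1/(nS^2)}\bigr)-1-c\,\bar\rho\log(\eu/\bar\rho),
\]
with $c$ independent of $S$ and of the estimator. Letting $S\to\infty$ proves the lower bound.
\end{proof}

\end{document}
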